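# A Descent Proof of the Ergodic Error Bound for Asynchronous Stochastic Quasi-Newton MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered stochastic gradient MCMC methods are usually analyzed as samplers, even when they serve as optimizers. By this route, Şimşekli et al. (2018) bounded the ergodic error of their asynchronous L-BFGS method by $\mathcal O(1/(Nh)+\max(1,l_{\max})h+1/\beta)$. Here $N$ is the number of iterations, $h$ the step-size, $l_{\max}$ the largest delay and $\beta$ the inverse temperature. In this note, we derive the same bound from a second-order Taylor inequality. Evaluating the assumed Poisson equation at the minimizer turns its solution into an approximate Lyapunov function for the noiseless dynamics, and delay, discretization and noise then form a single remainder. The proof needs no invariance theorem, weak error expansion or entropy estimate, and it dispenses with two of the six original assumptions.

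## 1 Introduction

Stochastic quasi-Newton methods use subsampled gradients and curvature estimates to solve problems of the form

$$
\theta^\star=\arg\min_{\theta\in\mathbb R^d}\Big\{U(\theta)\triangleq\sum_{i=1}^{N_Y}U_i(\theta)\Big\},\tag{1}
$$

where $U\in C^2$ need not be convex. Şimşekli et al. (2018) introduced an asynchronous method of this kind, called as-L-BFGS, which has momentum and injected Gaussian noise. Their main result (Theorem 1) bounds the expected gap between the average objective value and the global minimum.

Their proof, the only one we know of, compares the algorithm with a diffusion in four stages. It identifies the invariant measure through a theorem of Ma et al. (2015). It expands the transition operator of the integrator as in Chen et al. (2015). It controls a perturbation of the generator by three technical lemmas, following Chen et al. (2016). Finally, it bounds the suboptimality of the Gibbs measure by the entropy argument of Raginsky et al. (2017).

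In this note, we avoid these stages by means of two observations. First, the noiseless drift vanishes at the minimizer, so the Poisson equation at that one point bounds the suboptimality of the Gibbs measure. Second, the desired bound already contains $1/\beta$, so the injected noise may be counted as an error. Its effect does not have to be matched with that of the diffusion. What remains is a short telescoping argument. Using the same argument a second time, we also bound the moments of the drift, which the original proof leaves unestimated inside its constant.

Several ingredients come from earlier work. Telescoping a Poisson solution is the method of Mattingly et al. (2010). Erdogdu et al. (2018) made it explicit for optimization, with four derivatives and no delays. Closest in spirit to our approach are Chen et al. (2024), who analyze overdamped Langevin algorithms by descent of a Lyapunov potential. Summing delay errors over a window is standard for asynchronous SGD (Lian et al., 2015). Our moment bound uses a variant of the perturbed energy of Haraux and Jendoubi (1998), written with an extrapolated point as in analyses of momentum SGD (Yang et al., 2016). Taking powers of a Lyapunov function to obtain moments is also standard (Teh et al., 2016).

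## 2 Technical Background

**Preliminaries:** We write $U^\star\triangleq U(\theta^\star)$ and use $|\cdot|$ for Euclidean and operator norms. If $f\ge0$ has a $\lambda$-Lipschitz gradient, then

$$
|\nabla f(x)|^2\le2\lambda f(x),\qquad f(y)\le 2f(x)+\lambda|y-x|^2.\tag{2}
$$

Both follow from $0\le f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac\lambda2|y-x|^2$. The choice $y=x-\nabla f(x)/\lambda$ gives the first, and Young's inequality then gives the second.

**Stochastic gradients:** The unbiased estimator $\nabla\tilde U$ uses $N_\Omega$ of the $N_Y$ data points, drawn uniformly with replacement. Its error at a given $\theta$ is therefore the average of $N_\Omega$ independent draws from a list of $N_Y$ vectors with mean zero.

**The L-BFGS matrices:** These symmetric matrices are built from a bounded number of iterate and gradient differences $(s,y)$. A pair is stored only if $y^\top s\ge\epsilon_0|s|^2$, for a fixed $\epsilon_0>0$. For a $C^2$ objective with Lipschitz full and subsampled gradients, Lemma 3.3 of Berahas et al. (2016) gives constants $0<\mu_1\le\mu_2$ such that all these matrices satisfy

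$$
\mu_1I\preceq H\preceq\mu_2I.\tag{3}
$$

The original proof invokes this lemma for the upper bound. We likewise treat its conclusion (3) as a standing property of the algorithm.

## 3 Asynchronous Stochastic L-BFGS

The state $X_n=(\theta_n,p_n)\in\mathbb R^{2d}$ consists of a position and a momentum. We fix an initial state $X_0$, a friction $\gamma>0$ and an arbitrary sequence of delays $0\le l_n\le\min(n,l_{\max})$. The algorithm is

$$
\begin{aligned}
\theta_{n+1}&=\theta_n+hH_n(\theta_{n-l_n})\,p_{n-l_n},\\
p_{n+1}&=p_n-hH_n(\theta_{n-l_n})\nabla\tilde U_n(\theta_{n-l_n})-h\gamma\,p_{n-l_n}+\sqrt{2h\gamma/\beta}\,Z_n.
\end{aligned}
$$

The implemented form is obtained by setting $u_n=hp_n$, $h'=h^2$ and $\gamma'=h\gamma$.

Let $\mathcal F_n$ be generated by the randomness in updates $0,\dots,n-1$. The subsample of update $n$ and the standard Gaussian vector $Z_n$ are independent of each other and of $\mathcal F_n$. The L-BFGS matrix $H_n(\cdot)$ is $\mathcal F_n$-measurable.

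For $x=(\theta,p)$, we define the noiseless drift

$$
b_n(x)\triangleq\big(H_n(\theta)p,\;-H_n(\theta)\nabla U(\theta)-\gamma p\big).
$$

With the stale state $S_n\triangleq X_{n-l_n}$ and the velocity $v_n\triangleq b_n(S_n)$, the algorithm becomes

$$
X_{n+1}=X_n+hv_n+\eta_n,\qquad \eta_n\triangleq\big(0,\,-hH_n(\theta_{n-l_n})\xi_n+\sqrt{2h\gamma/\beta}\,Z_n\big).\tag{4}
$$

Here $\xi_n$ is the error of the stochastic gradient, so that $\mathbb E[\eta_n\mid\mathcal F_n]=0$.

## 4 Theoretical Analysis

In this section, we bound $\mathbb E\hat U_N-U^\star$, where $\hat U_N\triangleq\frac1N\sum_{n=1}^NU(\theta_n)$. Complete proofs follow in the supplementary document.

Let $\bar U_\beta$ be the mean of $U$ under the density proportional to $e^{-\beta U}$. The diffusion behind the algorithm enters our analysis only through the formula for its generator,

$$
\mathcal L_n=b_n\cdot\nabla+\frac1\beta\big(\Gamma_n\cdot\nabla_p+\gamma\Delta_p\big),\qquad[\Gamma_n]_i\triangleq\sum_{j=1}^d\partial_{\theta_j}[H_n]_{ij}.\tag{5}
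$$

Each condition below is implied by the condition with the same number in Şimşekli et al. (2018).

**H1.** *The gradient $\nabla U$ is $L$-Lipschitz.*

**H2.** *Each $H_n(\cdot)$ is differentiable and $L_H$-Lipschitz.*

**H3.** *A function $\psi\in C^2(\mathbb R^{2d})$ solves the Poisson equation $\mathcal L_n\psi(\theta,p)=U(\theta)-\bar U_\beta$ for every $n$. There are a function $V\ge0$ and constants $C_k,r_k>0$ with $|\mathcal D^k\psi|\le C_kV^{r_k}$ for $k=0,1,2$. For $r=\max_kr_k$, we have $\sup_n\mathbb EV^{2r}(X_n)<\infty$ and*

$$
V^r(sx+(1-s)x')\le C\big(V^r(x)+V^r(x')\big)\quad\text{for all }x,x'\text{ and }s\in(0,1).
$$

**H4.** *For every $\theta$, $\mathbb E|\nabla\tilde U(\theta)-\nabla U(\theta)|^2\le\sigma$.*

We do not use their H5 (a remainder bound for the semigroup) or H6 (a moment bound for the Gibbs measure). Nor do we use their bounds on $\mathcal D^3\psi$ and $\mathcal D^2H_n$.

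Throughout, we put

$$
\tau\triangleq(1+l_{\max})h,\qquad\varepsilon\triangleq\frac1{Nh}+\tau+\frac1\beta,\qquad w\triangleq1+V^r.
$$

The symbol $\lesssim$ hides a factor determined by the problem data ($d$, $\gamma$, $N_Y$, $N_\Omega$, $U(\theta_0)-U^\star$, $|p_0|$) and the bounds in (3) and H1–H4, including the value $V(\theta^\star,0)$. This factor has no other dependence on $N$, $h$, $l_{\max}$ or $\beta$.

Our first result removes both the diffusion term and the Gibbs mean from the Poisson equation.

**Proposition 1.** *Under H2 and H3, for all $n$ and $x=(\theta,p)$,*

$$
\big|\,b_n(x)\cdot\nabla\psi(x)-\big(U(\theta)-U^\star\big)\big|\lesssim w(x)/\beta .
$$

Thus, up to an error of order $1/\beta$, the function $-\psi$ decreases along the drift at a rate equal to the suboptimality. To pass to the iterates, we measure the size of the drift by

$$
G(x)\triangleq|p|^2+|\nabla U(\theta)|^2,\qquad M\triangleq\Big(\frac1N\sum_{n=0}^{N-1}\mathbb E\,G(S_n)^2\Big)^{1/2}.
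$$

**Lemma 1.** *Under H1–H4, if $\tau\le1$, then $\mathbb E\hat U_N-U^\star\lesssim\varepsilon+\tau M$.*

The original proof absorbs the size of the drift into its $\mathcal O$-symbol. It does so in the remainder of the weak expansion and in the factor $\max_i\mathbb E[\mathcal L_if_i(X_{i-1})]$ of its technical lemmas. If we similarly let the constant contain $\sup_n\mathbb EG(X_n)^2$, our proof ends here, for every step-size. Lemma 1 covers $\tau\le1$, and for $\tau>1$ Proposition 1 and Cauchy–Schwarz give $\mathbb EU(\theta_n)-U^\star\lesssim1+1/\beta\le\varepsilon$.

Since no such moment bound is among the stated hypotheses, we prove the one we need. Only this step uses the lower bound in (3).

**Lemma 2.** *Under H1–H4, there is $\tau_0\in(0,1]$, determined by the same data as the hidden constants, such that $M\lesssim1+\varepsilon$ whenever $\tau\le\tau_0$.*

The two lemmas together give the main result.

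**Theorem 1** (Şimşekli et al., 2018). *Under H1–H4,*

$$
\big|\mathbb E\hat U_N-U^\star\big|=\mathcal O\Big(\frac1{Nh}+\max(1,l_{\max})\,h+\frac1\beta\Big).
$$

*More precisely, $0\le\mathbb E\hat U_N-U^\star\lesssim\varepsilon$ for all $N\ge1$, all $\beta>0$ and all $\tau\le\tau_0$.*

The condition $\tau\le\tau_0$ holds as soon as the argument of the $\mathcal O$-symbol is small. The original proof also works with small steps, since it absorbs terms of order $h^2$ into terms of order $h$. For fixed $l_{\max}$, the choices $h\propto N^{-1/2}$ and $\beta\ge\sqrt N$ give $\varepsilon=\mathcal O(1/\sqrt N)$.

In both proofs the hidden constant inherits any dependence on $\beta$ from the bounds in H3. This includes the coefficient of $1/\beta$, which involves the bound on $\nabla\psi$ in the original proof and also the bound on $\nabla^2\psi$ in ours. Proposition 1 clarifies this point, because it gives $U(\theta)-U^\star\lesssim w(\theta,0)/\beta$ at every critical point $\theta$. Hence, if some critical point is not a global minimizer, the bounds in H3 must deteriorate as $\beta\to\infty$.

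## 5 Conclusion

We proved the ergodic error bound for as-L-BFGS by evaluating the Poisson equation at the minimizer and telescoping one Taylor inequality. Applied to $\psi$, this inequality bounds the error. Applied to a squared energy, it bounds the required moments. The argument stays in discrete time and covers stale positions, stale momenta and position-dependent L-BFGS matrices together.

---

# Supplementary Document

Subtracting a constant from $U$ changes neither the algorithm nor the hypotheses, so we take $U^\star=0$. For $x=(\theta,p)$, we write $U(x)$ for $U(\theta)$.

## 1 Proof of Proposition 1

*Proof.* H2 gives $|\Gamma_n|\le dL_H$, and H3 gives $|\mathcal D^k\psi|\le C_kw$. By (5), the Poisson equation therefore implies

$$
\big|b_n(x)\cdot\nabla\psi(x)-U(x)+\bar U_\beta\big|\lesssim w(x)/\beta.
$$

At $x=(\theta^\star,0)$, both $b_n$ and $U$ vanish, so $|\bar U_\beta|\lesssim1/\beta$. Since $w\ge1$, the triangle inequality gives the claim. ∎

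## 2 Proof of Lemma 1

### 2.1 Preliminaries

For a random sequence $A=(A_n)$, put

$$
\langle A\rangle\triangleq\frac1N\sum_{n=0}^{N-1}\mathbb EA_n,\qquad\|A\|\triangleq\langle A^2\rangle^{1/2}.
$$

If $A\ge0$ and $j\ge0$, replacing $A_n$ by $A_{n-j}$ (and by zero when $n<j$) increases neither quantity. Let $G_n\triangleq G(S_n)$. Then $M=\|G\|$, and $|v_n|^2\lesssim G_n$ by (3).

**The local error.** We collect discretization, delay and noise in

$$
e_n\triangleq\tau G_n+\frac{D_n^2}{\tau}+\frac{|\eta_n|^2}{h},\qquad D_n\triangleq\max_{n-l_n\le k\le n}|X_k-S_n|.
$$

Summing (4) over the delay window and applying Cauchy–Schwarz gives

$$
e_n\lesssim\tau G_n+h\sum_{k=n-l_n}^{n-1}G_k+\zeta_n,\qquad
\zeta_n\triangleq\frac{|\eta_n|^2}h+\frac1\tau\max_{n-l_n\le j\le n}\Big|\sum_{k=n-l_n}^{j-1}\eta_k\Big|^2.\tag{S1}
$$

By H4, the $N_Y$ vectors from which a gradient error is drawn have squared norms summing to at most $N_YN_\Omega\sigma$. Hence $|\xi_k|^2\le N_YN_\Omega\sigma$, and

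$$
\zeta_n\lesssim\tau+\frac1\beta\bigg(|Z_n|^2+\frac1{1+l_{\max}}\max_{n-l_n\le j\le n}\Big|\sum_{k=n-l_n}^{j-1}Z_k\Big|^2\bigg).
$$

The bracket is independent of $\mathcal F_{n-l_n}$. By Doob's $L^4$ inequality, its second moment is bounded in terms of $d$ alone. This gives the first estimate below, and the triangle inequality in (S1) then gives the second:

$$
\mathbb E[\zeta_n^2\mid\mathcal F_{n-l_n}]\lesssim\varepsilon^2,\qquad\|e\|\lesssim\varepsilon+\tau M.\tag{S2}
$$

**The Taylor inequality.** Let $T_n$ be the triangle with vertices $S_n$, $X_n$ and $X_{n+1}$. Since $h\le\tau$, the definition of $e_n$ yields

$$
|v_n|D_n\lesssim e_n,\qquad|X_{n+1}-X_n|^2\lesssim he_n,\qquad(\operatorname{diam}T_n)^2\lesssim\tau e_n.\tag{S3}
$$

For $f\in C^2$, put $\Lambda_n\triangleq\max_{T_n}|\nabla^2f|$. We expand $f$ at $X_n$, and in the drift term we replace $\nabla f(X_n)$ by $\nabla f(S_n)$:

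$$
\begin{aligned}
&\big|f(X_{n+1})-f(X_n)-hv_n\cdot\nabla f(S_n)-\eta_n\cdot\nabla f(X_n)\big|\\
&\qquad\le\Lambda_n\big(\tfrac12|X_{n+1}-X_n|^2+h|v_n|D_n\big)\lesssim h\Lambda_ne_n.
\end{aligned}
$$

The term $\eta_n\cdot\nabla f(X_n)$ has mean zero. Taking expectations and summing over $n$, we obtain

$$
\Big|\langle v\cdot\nabla f(S)\rangle-\frac{\mathbb Ef(X_N)-f(X_0)}{Nh}\Big|\lesssim\langle\Lambda e\rangle.\tag{S4}
$$

We use (S4) for $f=\psi$ and for one function whose derivatives grow polynomially. All expectations are then finite. Indeed, $w(X_n)\in L^2$ by H3, and each $X_n$ has moments of every order because the drift grows at most linearly and $\xi_n$ is bounded.

### 2.2 Proof of Lemma 1

*Proof.* Take $f=\psi$. Two applications of the segment inequality in H3 give

$$
\Lambda_n\lesssim w(S_n)+w(X_n)+w(X_{n+1}).
$$

The moment bound in H3 thus shows that $\|\Lambda\|$, $\langle w(S)\rangle$ and $|\mathbb E\psi(X_N)-\psi(X_0)|$ are all $\lesssim1$. By Proposition 1, (S4), Cauchy–Schwarz and (S2),

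$$
\langle U(S)\rangle\lesssim\frac1\beta+\frac1{Nh}+\|e\|\lesssim\varepsilon+\tau M.\tag{S5}
$$

Finally, (2) and (S3) give $U(X_{n+1})\lesssim U(S_n)+\tau e_n$. Averaging this over $0\le n<N$ and using (S2), (S5) and $\tau\le1$ proves the lemma. ∎

## 3 Proof of Lemma 2

*Proof.* Assume $\tau\le1$, and let $F$ be the energy of Lemma S1 below. Put $F_n\triangleq F(S_n)$ and $Q\triangleq\langle FG\rangle<\infty$. Since $G\lesssim F$, we have $M^2\lesssim Q$, so it suffices to bound $Q$.

We apply (S4) to $f=F^2\ge0$. By (2), its Hessian $2\nabla F\nabla F^\top+2F\nabla^2F$ has norm $\lesssim F$. Hence $\Lambda_n\lesssim F_n+\tau e_n$, by (2) and (S3). Since $v_n\cdot\nabla f(S_n)\le-2cF_nG_n$, we get

$$
Q\lesssim\frac1{Nh}+\langle Fe\rangle+\tau\|e\|^2.\tag{S6}
$$

To bound $\langle Fe\rangle$, let $n-l_n\le k<n$. Passing through $X_k$ shows that $|S_n-S_k|\le D_n+D_k$. By (2) and the definition of $e$,

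$$
F_nG_k\lesssim F_kG_k+(e_n+e_k)\,\tau G_k\lesssim F_kG_k+e_n^2+e_k^2.
$$

Moreover, $F_n$ is $\mathcal F_{n-l_n}$-measurable, so (S2) gives $\mathbb E[F_n\zeta_n]\lesssim\varepsilon\,\mathbb EF_n$. Multiplying (S1) by $F_n$ and averaging, we find

$$
\langle Fe\rangle\lesssim\tau Q+\tau\|e\|^2+\varepsilon\langle F\rangle.\tag{S7}
$$

Now $\|e\|^2\lesssim\varepsilon^2+Q$ by (S2), while $\langle F\rangle\lesssim\langle U(S)\rangle+M\lesssim\varepsilon+\sqrt Q$ by Lemma S1 and (S5). Substituting into (S6) and (S7) gives a constant $C'$ with

$$
Q\le C'\big(\varepsilon+\varepsilon^2+\varepsilon\sqrt Q+\tau Q\big).
$$

For $\tau\le\tau_0\triangleq\min(1,1/(2C'))$, the last term can be absorbed on the left. The resulting quadratic inequality gives $\sqrt Q\lesssim1+\varepsilon$. ∎

## 4 Proof of Theorem 1

*Proof.* The error is nonnegative because $\theta^\star$ minimizes $U$. For $\tau\le\tau_0$, Lemmas 1 and 2 give

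$$
\mathbb E\hat U_N-U^\star\lesssim\varepsilon+\tau(1+\varepsilon)\le3\varepsilon.
$$

It remains to note that $\tau\le2\max(1,l_{\max})h$. ∎

## 5 Technical Lemma

**Lemma S1.** *Under H1 and (3), there are $a\in(0,1]$ and $c>0$, depending only on $L,\gamma,\mu_1,\mu_2$, such that*

$$
F(\theta,p)\triangleq U(\theta+ap)+\tfrac12|p|^2
$$

*is nonnegative, has a bounded Hessian, and satisfies $G\lesssim F\lesssim U+G$ and $b_n\cdot\nabla F\le-cG$.*

*Proof.* The first two properties are immediate. Put $g=\nabla U(\theta)$ and $z=\nabla U(\theta+ap)-g$, so that $|z|\le La|p|$. By (2),

$$
|g|^2\le4L\,U(\theta+ap)+2L^2|p|^2,\qquad U(\theta+ap)\le2U(\theta)+L|p|^2.
$$

These give $G\lesssim F\lesssim U+G$. With $H=H_n(\theta)$, the terms $g\cdot Hp$ and $p\cdot Hg$ cancel by symmetry in

$$
\begin{aligned}
b_n\cdot\nabla F&=(g+z)\cdot Hp-(ag+az+p)\cdot(Hg+\gamma p)\\
&\le-\gamma|p|^2-a\mu_1|g|^2+aK|p|\,(|p|+|g|),
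\end{aligned}
$$

where $K=(\mu_2+\gamma)(L+1)$. We use $K|p||g|\le\frac{\mu_1}2|g|^2+\frac{K^2}{2\mu_1}|p|^2$ and choose $a\in(0,1]$ with $a\big(K+\frac{K^2}{2\mu_1}\big)\le\frac\gamma2$. The claim follows with $c=\frac12\min(\gamma,a\mu_1)$. ∎
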